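# The Threshold for Non-Line-of-Sight Localization by Semidefinite Programming in Every Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the semidefinite relaxation of Ekambaram, Fanti and Ramchandran for locating points in $\mathbb R^k$ from short-range distance measurements, an unknown subset of which are too long. We give a local deterministic condition under which the relaxation determines a node exactly. We apply it to a random network of $n$ nodes surrounded by anchors, in which any fixed fraction $\alpha<1$ of the links is biased. In every dimension $k\ge2$ there is an all-or-nothing transition at mean degree $D=(\log n)^{1/k}$, up to a factor $O((\log\log n)^{1-1/k})$. Above it almost every node is determined, and below it no node outside a thin boundary layer is. Above the threshold, the number of nodes that an adversary must obstruct to ruin the whole network is $D^{k+o(1)}$, however large $n$ is.

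***Keywords:*** Non-line-of-sight localization, semidefinite programming, non-contractible networks, spider webs, random geometric graphs.

## I. Introduction

Positions must be recovered from local distances in sensor networks, indoor positioning and molecular conformation. The last two problems are three-dimensional. Convex relaxations are a standard tool [2]–[5]. For random networks with exact or slightly perturbed distances, semidefinite programming (SDP) is known to succeed once the mean degree is a large multiple of $\log n$ [6], [7].

Under non-line-of-sight (NLOS) propagation, an unknown subset of the measurements has a large positive bias. Ekambaram, Fanti and Ramchandran [1] proposed an SDP for this case. They proved that it is exact when the line-of-sight (LOS) network is *non-contractible*, and they asked which networks have this property. Mechanically, the question is when a pinned web of cables is taut [8].

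Random loss of tension has been studied for planar lattices and membranes [9]–[11]. There, a slack region must be convex, and tensions correspond to convex liftings. As observed in [10], this picture breaks down in space, where tension can pass around and through non-convex obstacles.

We give a method that works in every dimension. Theorem 1 shows that defects of any shape are harmless to a node if their total weight is small compared with surface area. Theorem 2 shows that the relaxation begins to work on random networks at mean degree $(\log n)^{1/k+o(1)}$, far below the connectivity threshold. Theorem 3 finds, up to logarithms, how many obstructed nodes it tolerates. Unlike [6], we use a boundary layer of anchors, since upper bounds on distances cannot determine a node outside the convex hull of the anchors.

Several ingredients are borrowed. Lemma 1(c) is essentially due to Tseng [5]. The energy argument and the stress carried by a Voronoi diagram are classical [8], [12]. Our interpolation is modelled on convex-analytic proofs of Kirszbraun's theorem [13]. Averaging over lines that avoid a small crack is familiar from fracture mechanics [14], and collapse from a rare droplet is familiar from bootstrap percolation [15]. The main new step is Lemmas 2 and 3. They show that a discrete network transmits tension along all but a small set of straight lines, although these lines need not contain any node.

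## II. Problem Setup

A network is a locally finite set of nodes in $\mathbb R^k$, $k\ge2$. Finitely many are *agents*, whose positions are unknown, and the rest are *anchors*. The radio range is 1. Each agent $i$ measures its distance $d_{ij}$ to every node $j$ in range and obtains
$$\tilde d_{ij}^2=d_{ij}^2+b_{ij}.$$
Here $b_{ij}=0$ on LOS links, and $b_{ij}>0$ is arbitrary on NLOS links. As in the exactness results of [1], there is no thermal noise. A link between two anchors carries no information, so we may declare anchors to be LOS neighbours of each other when convenient. We write $B(x,t)$ for a closed ball.

The relaxation of [1] is
$$\min_{X,Y,\hat b}\ \sum_{ij}\big(q_{ij}-\tilde d_{ij}^2+\hat b_{ij}\big)^2\quad\text{subject to}\quad \hat b_{ij}\ge0,\quad Y\succeq XX^T. \tag{1}$$
The rows $X_i$ are the estimated positions. For two agents $q_{ij}=Y_{ii}-2Y_{ij}+Y_{jj}$, and for an anchor at $a_j$ we have $q_{ij}=Y_{ii}-2X_i\cdot a_j+|a_j|^2$.

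*Definition:* An agent is *located* if every optimal solution of (1) gives its true position. Anchors and located agents are called *fixed*. A *contraction* is a placement of the nodes in $\mathbb R^k$ that moves no anchor and lengthens no LOS link. Following [1], the LOS network is *non-contractible* if the true placement is the only such placement, even when extra dimensions are allowed.

**Lemma 1.**

(a) *An agent is located if and only if no contraction moves it.*

(b) *The LOS network is non-contractible if and only if every agent is located.*

(c) *A located agent lies in the convex hull of its fixed LOS neighbours.*

*Proof.* (a) The optimal value of (1) is zero. Since $Y\succeq XX^T$, the optimal $X$ are exactly the placements in which no link exceeds its measured length. Each of these is a contraction. Conversely, the NLOS bounds are strict at the true placement, so a small step from it towards any contraction is optimal.

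(b) One direction follows from (a). For the other, suppose all agents are located, and take an admissible placement in a higher dimension. Its projection to $\mathbb R^k$ is a contraction and hence is the true placement. The extra coordinates therefore agree across each LOS link. They vanish because every agent has a LOS path to an anchor, as otherwise its component could be translated.

(c) Let $x$ be located. For each LOS neighbour of $x$ that is not fixed, choose a contraction moving it. Average these with the true placement. The result is a contraction in which, by strict convexity, all links from $x$ to such neighbours are strictly shorter. If $x$ were outside the convex hull of its other LOS neighbours, a small step in a separating direction would give a contraction moving $x$. ∎

## III. Exactness of the Relaxation

### A. Deterministic case

Suppose first that every point of space were a node. Along any straight line, the component of a contracting displacement in the direction of the line would be monotone. It vanishes at both ends, so it would vanish throughout. Obstacles would matter only if they blocked most lines, and that takes a large surface area.

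A real network has no straight rows of nodes. The following quantity measures both its discreteness and its obstacles.

*Definition:* Fix an integer $\Delta$. A measurable $V:\mathbb R^k\to[0,\infty)$ is a *gap function* if the following holds for each $x$. Given a set $F$ of at most $\Delta$ nodes in $B(x,\frac12)$, every ellipsoid in $B(x,\frac12)$ of volume greater than $V(x)$ contains a node that is a LOS neighbour of all members of $F$.

**Theorem 1.** *There are $\Delta$ and $\beta>0$, depending only on $k$, with the following property. Let $V$ be a gap function, let $R\ge1$, and suppose that*
$$\int_{B(x,R)}V\le\beta R^{k-1}\qquad\text{for all }x\in\mathbb R^k. \tag{2}$$
*Then an agent $x_0$ is located whenever*
$$\int_{B(x_0,t)}V\le\beta t^{k-1}\qquad\text{for all }1\le t\le R. \tag{3}$$

The proof is in Appendix A. We extend the displacement to all of space so that a corrected form of monotonicity fails at $x$ only for a set of steps of volume $O(V(x))$. By (2) and (3), most long segments then behave like cables, and we build a taut web out of them.

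*Remark:* The value $V(x)=1$ is always allowed. An obstacle that blocks the links crossing it therefore costs at most the volume of its $\frac12$-neighbourhood, whatever its shape or topology. The exponent $k-1$ cannot be raised, since a closed wall of radius $t$ costs $O(t^{k-1})$ and frees everything inside it.

### B. Random case

Let the nodes form a Poisson process of intensity $\lambda$. Those in $\Omega=[0,L]^k$ are agents and the others are anchors. Only anchors within distance 1 of $\Omega$ take part. Each link is NLOS with a fixed probability $\alpha\in[0,1)$, independently. Put
$$n=\lambda L^k,\qquad D=(1-\alpha)\lambda\operatorname{vol}B(0,1).$$
These are the mean number of agents and the mean LOS degree. We assume $2\le D\le n^{1/(2k+2)}$. The letters $c,C$ denote positive constants depending only on $k$ and $\alpha$, and "with high probability" refers to $n\to\infty$.

The threshold can be guessed as follows. A node on the rim of a slack ball of radius $\rho$ needs a neighbour between the ball and its tangent plane. This sliver has volume of order $1/\rho$, so the ball should grow once $\rho\gg D$. An empty shell of radius about $D$ has probability $e^{-\Theta(D^k)}$, and one appears somewhere when $D^k\ll\log n$. The harder half of the next theorem says that no cheaper defect, however intricate, can start a collapse.

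**Theorem 2.** *For every $k\ge2$ and $\alpha\in[0,1)$ there are $c,C>0$ such that the following hold with high probability.*

(i) *If $D^k(\log D)^{k-1}\le c\log n$, then no agent at distance more than $CD\log n$ from $\partial\Omega$ is located.*

(ii) *If $D^k/(\log D)^{k-1}\ge C\log n$, then all but at most $ne^{-cD}$ agents are located.*

Part (ii) is proved in Appendix B and part (i) in Appendix C.

*Remark:* The located fraction thus passes from 0 to 1 within the range
$$\frac{c\,(\log n)^{1/k}}{(\log\log n)^{1-1/k}}\ \le\ D\ \le\ C\,(\log n)^{1/k}(\log\log n)^{1-1/k}.$$
When $D$ is a large multiple of $\log n$, we have $ne^{-cD}<1$, and Lemma 1(b) shows that the network is non-contractible.

### C. Adversarial case

To *shadow* a node is to make all its links NLOS. An adversary inspects the random network and then shadows a set $H$ of nodes.

**Theorem 3.** *Under the hypothesis of Theorem 2(ii), the following hold with high probability.*

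(i) *There is a set $H$ of at most $CD^k(\log D)^{k-1}$ agents whose shadowing leaves no located agent at distance more than $CD\log n$ from $\partial\Omega$.*

(ii) *There is a set of at most $ne^{-cD}$ exceptional agents with the following property. Let $H$ be any set with at most $cD^k/(\log D)^{k-1}$ nodes in each ball of radius $D/\log D$. After $H$ is shadowed, a non-exceptional agent $x\notin H$ is located whenever*
$$\#\big(H\cap B(x,t)\big)\le cDt^{k-1}\qquad\text{for all }1\le t\le D/\log D.$$

Again, part (ii) is proved in Appendix B and part (i) in Appendix C.

*Remark:* If $\#H\le cD^k/(\log D)^{k-1}$, then only the exceptional agents and the $O(D^{2k+1})=o(n)$ agents within distance $D$ of $H$ can be lost. With $O((\log D)^{2k-2})$ times as many nodes, the adversary can destroy almost everything.

## IV. Conclusion

We have given a local criterion for exactness of the NLOS relaxation in any dimension. It identifies $(\log n)^{1/k}$ as the critical mean degree and $D^k$ as the critical number of obstructed nodes, each up to powers of $\log D$. We have not removed these logarithmic factors. The results concern exact recovery with unperturbed LOS distances, and the error caused by thermal noise near the threshold remains to be studied.

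## Appendix A: Proof of Theorem 1

In this appendix, constants depend only on $k$. Fix a contraction, and let $u(y)$ be the true position of node $y$ minus its new position. Then $u=0$ on anchors, and expanding the square gives
$$(u(y)-u(z))\cdot(y-z)\ge\tfrac12|u(y)-u(z)|^2\qquad\text{for LOS neighbours }y,z. \tag{4}$$
By Lemma 1(a), it suffices to show that $u(x_0)=0$.

### 1) A coarse web

Put $\ell(x)=\frac1{100}\min(R,\,1+|x-x_0|)$. This function is $\frac1{100}$-Lipschitz and at least $\frac1{100}$. For every $x$,
$$\int_{B(x,100\ell(x))}V\le C\beta\,\ell(x)^{k-1}. \tag{5}$$
To see this, let $t=100\ell(x)$. If $t\ge R/2$, use (2). Otherwise $B(x,t)\subset B(x_0,2t)$, and (3) applies.

Let $G\subset\mathbb R^k$ be a maximal set containing $x_0$ for which the balls $B(g,\ell(g))$, $g\in G$, are disjoint. We will choose one *site* $p_g$ in each ball $B_g=B(g,\ell(g)/2)$. Sites need not be nodes. The rest of this step holds for any choice of them.

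Distinct sites satisfy $|p_g-p_{g'}|\ge(\ell(g)+\ell(g'))/2$. By maximality, each $x$ has a $g$ with $|x-g|\le\ell(x)+\ell(g)$. Then $\ell(g)\le\frac{101}{99}\ell(x)$, so some site is within $2.6\,\ell(x)$ of $x$. The Lipschitz bound now shows that the Voronoi cells of the sites satisfy
$$B(p_g,\ell(g)/4)\subset\operatorname{Vor}(p_g)\subset B(p_g,3\ell(g)). \tag{6}$$

Call distinct $g,g'$ *close* if $|g-g'|\le8\min(\ell(g),\ell(g'))$. By (6), cells that share a facet come from a close pair. For a close pair, the two values of $\ell$ differ by a factor of at most $1.08$. A volume comparison shows that each $g$ is close to at most $10^k$ others.

For a close pair, and for $p\in B_g$ and $p'\in B_{g'}$, put
$$N=2\big\lceil20\max(\ell(g),\ell(g'))\big\rceil,\qquad v=(p'-p)/N.$$
This divides $[p,p']$ into an even number of equal steps, with $\frac1{480}\le|v|\le\frac14$.

For each facet $e$ of the cell of a site $p$, let $A_e$ be its area and $v_e$ the step from $p$ towards the site across $e$. The outer unit normal is $n_e=v_e/|v_e|$. The weight $\omega_e=A_e/|v_e|$ is the same from both sides of the facet, and the divergence theorem gives $\sum_e\omega_ev_e=0$. For a unit vector $\xi$, Cauchy–Schwarz gives
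$$\frac{\sum_e\omega_e(v_e\cdot\xi)^2}{\sum_e\omega_e}\ \ge\ \left(\frac{\sum_eA_e|n_e\cdot\xi|}{480\sum_eA_e}\right)^2\ \ge\ \sigma^2$$
for a constant $\sigma>0$. The last inequality follows from (6), because $\sum_eA_e|n_e\cdot\xi|$ is twice the area of a projection of the cell. Fix
$$M=\max(10^k,\lceil1/\sigma\rceil),\qquad\Delta=M(k+1)+1.$$

*Definition:* A *star* is a family of at most $M$ vectors $v_i\in B(0,\frac14)$, with positive weights $\mu_i$ of sum 1, such that

- $\sum_i\mu_iv_i=0$;
- $S=\sum_i\mu_iv_iv_i^T$ is nonsingular;
- $|S^{-1/2}v_i|\le M$ for all $i$.

The steps $v_e$ at a site, with weights proportional to $\omega_e$, form a star with $S\succeq\sigma^2I$.

### 2) Interpolating the displacement

For $x\in\mathbb R^k$, consider the probability measures $\nu$ on the nodes of $B(x,\frac14)$ that have mean $x$. If there are any, let $\nu_x$ minimize $\sum_y\nu(y)\,u(y)\cdot(y-x)$ among them. This is a linear program, so we can take $\nu_x$ with affinely independent support, which has at most $k+1$ nodes. Break ties by a fixed enumeration of the possible supports. Set
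$$f(x)=\sum_y\nu_x(y)\,u(y),\qquad h(x)=\sum_y\nu_x(y)\,u(y)\cdot(y-x).$$
If there is no such measure, set $f(x)=0$ and $h(x)=0$. Both functions are measurable, and they vanish at distance more than $\frac14$ from the agents.

With $\theta=1/(48kM^2)$, define
$$J(x,y)=(f(x)+f(y))\cdot(y-x)+\frac{h(y)-h(x)}{1-\theta}.$$
Note that $J(y,x)=-J(x,y)$.

**Lemma 2.** *There is a constant $C_1$ such that, for every point $x$ and every star with $\sqrt{\det S}>C_1V(x)$, there are nodes $z_l$ and positive weights $\zeta_l$ of sum 1 with*
$$\sum_i\mu_iJ(x,x+v_i)\ \ge\ \frac14\sum_{i,l}\mu_i\zeta_l\,|f(x+v_i)-u(z_l)|^2. \tag{7}$$
*The $z_l$ can be chosen among the LOS neighbours of any one prescribed node of $B(x,\frac12)$. Their convex hull contains $x+S^{1/2}B\big(0,\frac1{16M\sqrt k}\big)$.*

*Proof.* Translate so that $x=0$.

The uniform measure on $P=\frac1{2\sqrt k}\{-1,0,1\}^k$ has mean 0 and covariance $I/(6k)$. No nonzero polynomial of degree at most 2 vanishes on $P$. The linear map from weights on $P$ to moments of order at most 2 is therefore onto. Hence there is a constant $\varepsilon\in(0,\frac1{4\sqrt k})$ with the following property: if each point $P_l$ of $P$ is moved by at most $\varepsilon$, the new points carry positive weights with the same mass, mean and covariance. Their convex hull contains $B(0,\frac1{4\sqrt k})$.

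Since $\det S\le1$, a large $C_1$ ensures that $V(0)<\operatorname{vol}B(0,\frac19)$. Every open half of $B(v_i,\frac14)$ contains a ball of radius $\frac19$, and so contains a node. Thus each $\nu_{v_i}$ exists. Let $F$ consist of their supports and the prescribed node, if there is one. Then $F\subset B(0,\frac12)$ and $\#F\le\Delta$.

The ellipsoids $\frac1{4M}S^{1/2}B(P_l,\varepsilon)$ lie in $B(0,\frac14)$, and for large $C_1$ their volume exceeds $V(0)$. Choose in each of them a common LOS neighbour $z_l$ of $F$. The claim about the convex hull follows. We also obtain positive weights $\zeta_l$ of sum 1 with
$$\sum_l\zeta_lz_l=0,\qquad\sum_l\zeta_lz_lz_l^T=\frac\theta2S,\qquad|S^{-1/2}z_l|\le\frac1{4M}.$$

Put $w_{il}=1+2z_l\cdot S^{-1}v_i$. Then $w_{il}\ge\frac12$, and
$$\sum_l\zeta_lw_{il}=1,\qquad\sum_l\zeta_lw_{il}z_l=\theta v_i,\qquad\sum_i\mu_iw_{il}=1,\qquad\sum_i\mu_iw_{il}v_i=2z_l.$$
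Take $z=z_l$ in (4) and average over $y$ with respect to $\nu_{v_i}$. By Jensen's inequality,
$$h(v_i)+(f(v_i)-u(z_l))\cdot(v_i-z_l)\ge\tfrac12|f(v_i)-u(z_l)|^2.$$
Multiply by $\mu_i\zeta_lw_{il}$ and sum. The four identities give
$$\sum_i\mu_i\big[h(v_i)+(1-\theta)f(v_i)\cdot v_i\big]-\sum_l\zeta_l\,u(z_l)\cdot z_l\ \ge\ \frac14\sum_{i,l}\mu_i\zeta_l|f(v_i)-u(z_l)|^2.$$
The measure $\zeta$ is a competitor in the definition of $\nu_0$, so $\sum_l\zeta_lu(z_l)\cdot z_l\ge h(0)$. Since $\sum_i\mu_iv_i=0$, the left side is at most $(1-\theta)\sum_i\mu_iJ(0,v_i)$. This proves (7). ∎

For $|v|\le\frac14$, call $(x,v)$ *bad* if
$$J(x,x+v)+J(x,x-v)<\tfrac18|f(x+v)-f(x-v)|^2.$$

**Lemma 3.** *For every $x$, the set $K_x=\{v:(x,v)\text{ is bad}\}$ has volume at most $C_2V(x)$, for a constant $C_2$.*

*Proof.* Assume that $K_x$ has positive volume. Choose $v_1,\dots,v_k\in K_x$ for which $\tau=|\det(v_1,\dots,v_k)|$ is at least half its supremum. By Cramer's rule, every element of $K_x$ has coordinates in $[-2,2]$ in this basis. Hence $\operatorname{vol}K_x\le4^k\tau$.

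The vectors $\pm v_i$ with equal weights form a star, with $|S^{-1/2}v_i|=\sqrt k$ and $\sqrt{\det S}=k^{-k/2}\tau$. Suppose that this last number exceeds $C_1V(x)$. Then (7), together with $|a-z|^2+|b-z|^2\ge\frac12|a-b|^2$, gives
$$\sum_{i=1}^k\big[J(x,x+v_i)+J(x,x-v_i)\big]\ge\frac18\sum_{i=1}^k|f(x+v_i)-f(x-v_i)|^2.$$
This is impossible, as every $(x,v_i)$ is bad. So $\tau\le k^{k/2}C_1V(x)$. ∎

### 3) Choosing the sites

For close $g,g'$, call $(p,p')\in B_g\times B_{g'}$ *slack* if $(p+jv,v)$ is bad for some $1\le j\le N-1$. This notion is symmetric in $p$ and $p'$.

For fixed $j$, the substitution $p=y-jv$, $p'=y+(N-j)v$ has Jacobian $N^k$, and $y\in B(g,100\ell(g))$. By Lemma 3 and (5), the slack pairs have measure at most
$$N^{k+1}\int_{B(g,100\ell(g))}C_2V\ \le\ C\beta\,\ell(g)^{2k}\ \le\ C\beta\operatorname{vol}B_g\,\operatorname{vol}B_{g'}.$$

Call $p\in B_g$ *usable* if both of the following hold:

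- $C_1V(p)<\sigma^k$;
- for each $g'$ close to $g$, the pair $(p,p')$ is slack for at most a fraction $1/(2M)$ of the points $p'\in B_{g'}$.

By Markov's inequality, the last estimate, (5) and $\ell\ge\frac1{100}$, the unusable points make up at most a fraction $C\beta$ of $B_g$.

Let $\delta=\min\big(\frac1{200},\frac{\sigma}{16M\sqrt k}\big)$. Since $B_{x_0}$ has radius $\frac1{200}$, for small enough $\beta$ we can choose a usable $p_{x_0}\in B(x_0,\delta)$. Enumerate the rest of $G$, and choose each $p_g$ in turn to be usable and to form no slack pair with an earlier site. The earlier sites are usable, so at each stage the excluded fraction of $B_g$ is at most $C\beta+M/(2M)<1$. In the end all sites are usable and no pair of them is slack.

### 4) Balancing the forces

Let the cells of $p$ and $p'$ share a facet, and write $y_j=p+jv$. No $(y_j,v)$ with $1\le j\le N-1$ is bad. Sum the corresponding inequalities. By the antisymmetry of $J$, the sum telescopes to
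$$J(p,p+v)+J(p',p'-v)\ \le\ -\frac18\sum_{j=1}^{N-1}|f(y_{j+1})-f(y_{j-1})|^2. \tag{8}$$

Apply Lemma 2 to the star at each site, with $x_0$ as the prescribed node at the site $p_{x_0}$. Consider
$$\sum_{\text{sites }p}\ \ \sum_{\text{facets }e\text{ of }\operatorname{Vor}(p)}\omega_e\,J(p,p+v_e).$$
Only finitely many terms are nonzero. Grouped by sites, the terms have nonnegative sums by (7). Grouped by facets, they have nonpositive sums by (8). Hence the right sides of all these instances of (7) and (8) vanish.

From (7), the vectors $f(p+v_e)$ and $u(z_l)$ at a site $p$ all have one common value $\varphi(p)$. From (8) and the evenness of $N$, we get $f(y_1)=f(y_3)=\dots=f(y_{N-1})$. So $\varphi(p)=\varphi(p')$ across every facet. Any two cells are joined by a chain of cells sharing facets, and $\varphi=0$ far from the agents. Thus $\varphi\equiv0$.

At the site $p_{x_0}$, the nodes $z_l$ are therefore LOS neighbours of $x_0$ with $u(z_l)=0$. By the choice of $\delta$, we can write $x_0=\sum_lt_lz_l$ as a convex combination. Now (4) gives
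$$0=\sum_lt_l\,u(x_0)\cdot(x_0-z_l)\ge\tfrac12|u(x_0)|^2,$$
so $u(x_0)=0$. ∎

## Appendix B: Proof of Theorems 2(ii) and 3(ii)

Theorem 2(ii) is the case $H=\emptyset$ of Theorem 3(ii). The hypothesis forces $\lambda\to\infty$. Delete the nodes of $H$. A contraction of the shadowed network restricts to a contraction of what remains, so it suffices to verify Theorem 1 for the remaining network.

We use the Mecke formula [16]. It states that the expected sum of a function over $j$-tuples of distinct nodes equals $\lambda^j$ times the integral of its expectation with those $j$ points added to the process.

### 1) A random gap function

Mark every pair of nodes independently with probability $1-\alpha$, so that the LOS links are the marked pairs within range. Put $\eta=(1-\alpha)^\Delta$.

For a unit lattice cube $Q$, let $Q^*$ be the concentric cube of side 2. Consider the at most $\lambda^C$ simplices in $Q^*$ with vertices in $\lambda^{-2}\mathbb Z^k$. Call such a simplex $T$ *poor* if, for some set $F$ of at most $\Delta$ nodes in $Q^*$, fewer than $\eta\lambda\operatorname{vol}(T)/2$ nodes of $T$ are marked to all of $F$. This refers to the network before deletion. Let $W(Q)$ be $1/\lambda$ plus the largest volume of a poor simplex, or just $1/\lambda$ if there is none.

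For a fixed set $F$ of added points, the count in question is Poisson with mean at least $\eta\lambda\operatorname{vol}T$. The Mecke formula and the Chernoff bound give
$$\Pr(T\text{ is poor})\le\lambda^Ce^{-\eta\lambda\operatorname{vol}(T)/8}.$$
Summing over $T$ yields $\mathbb E\,e^{\eta\lambda W(Q)/8}\le\lambda^C$. The variables $W(Q)$ are independent within each of the $2^k$ parity classes of cubes. By Hölder's and Markov's inequalities, any $m$ cubes satisfy
$$\Pr\Big(\sum W(Q)\ge s\Big)\le\lambda^{Cm}e^{-c\lambda s}. \tag{9}$$

Let $x\in Q$, and let $E\subset B(x,\frac12)$ be an ellipsoid of volume at least $1/\lambda$. Its semi-axes are at least $c/\lambda$, which is much larger than the grid spacing. So it contains one of our simplices, of volume at least $c\operatorname{vol}E$. If $\operatorname{vol}E>CW(Q)$, that simplex is not poor. Then $E$ contains at least $c\lambda\operatorname{vol}E$ common LOS neighbours of any set of at most $\Delta$ nodes in $B(x,\frac12)$. Hence, for a constant $C_3\ge1$,
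$$V(x)=C_3\big(W(Q)+\#(H\cap Q^*)/\lambda\big),\qquad x\in Q,$$
is a gap function after $H$ is deleted.

We may lower $V$ to $1/\lambda$ at distance more than 2 from $\Omega$. To do so, add a dummy anchor at each point of $\lambda^{-2}\mathbb Z^k$ at distance more than 1 from $\Omega$, and declare all anchors mutual LOS neighbours. This does not change (1). A ball of radius $\frac12$ that contains a dummy contains no agent, so dummies in $F$ impose no further condition. At distance more than 2 from $\Omega$, the dummies themselves supply the required nodes.

### 2) Checking (2) and (3)

Put $\beta'=\beta/(2C_3)$ and $R=\lfloor c_1D/\log D\rfloor$, with $c_1\le\frac12$. For an integer $1\le t\le R$, call a cube *$t$-heavy* if the sum of $W$ over the cubes within distance $t$ of it exceeds $\beta'(t/2)^{k-1}$. There are at most $Ct^k$ such cubes. If $c_1$ is small enough, (9) gives
$$\Pr(Q\text{ is }t\text{-heavy})\le e^{-c\lambda t^{k-1}}. \tag{10}$$

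At most $n$ cubes lie within distance $R+2$ of $\Omega$. Also $\lambda R^{k-1}\ge cD^k/(\log D)^{k-1}$. By (10) and the hypothesis on $D$, with high probability none of these cubes is $R$-heavy. The term $C_3W$ then contributes at most $\beta R^{k-1}/2$ to (2) for every ball that meets the 2-neighbourhood of $\Omega$. For all other balls, (2) holds because $V=1/\lambda$ on them and $R/\lambda\to0$.

Call an agent *exceptional* if its cube is $t$-heavy for some integer $t\le R$. This does not depend on $H$. By (10), a given cube has this property with probability at most $2e^{-c\lambda}$. Cauchy–Schwarz, applied in each cube, bounds the expected number of exceptional agents by $Cne^{-c\lambda/2}$. By Markov's inequality, with high probability there are at most $ne^{-c'D}$ of them, for some $c'>0$.

For a non-exceptional agent and real $t\in[1,R]$, the term $C_3W$ contributes to (3) at most $C_3\beta'(\lceil t\rceil/2)^{k-1}\le\beta t^{k-1}/2$.

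Finally, the term involving $H$ contributes to $\int_{B(x,t)}V$ at most
$$\frac C\lambda\,\#\big(H\cap B(x,t+2\sqrt k)\big).$$
We have $R+2\sqrt k\le D/\log D$. If the constant $c$ in Theorem 3(ii) is small enough, this contribution is at most $\beta t^{k-1}/2$ in both cases needed: for $t=R$ and any $x$, and for $1\le t\le R$ and the agent in question. Theorem 1 now applies. ∎

## Appendix C: Proof of Theorems 2(i) and 3(i)

### 1) What can stop a slack ball from growing

Let $K$ be a large constant, with $K\lambda\ge2$. Let $o\in\mathbb Z^k$, and let $y$ be a node at distance $\rho\ge K\lambda$ from $o$. Put $\xi=(y-o)/\rho$ and $m=\lfloor\rho/(K\lambda)\rfloor$. Call $y$ a *snag for $o$* if there are nodes $y=y_0,y_1,\dots,y_m$ with
$$|y_j-y_{j-1}|\le1,\qquad\xi\cdot(y_{j-1}-y_j)>0,\qquad\xi\cdot(y_0-y_m)\le\frac{m^2}{2\rho}.$$
This notion depends only on the positions of the nodes.

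The nodes of such a path are distinct. Their $m$ successive drops in the direction $\xi$ range over a simplex of volume $(m^2/2\rho)^m/m!$. By the Mecke formula, the expected number of paths from a given $y$ is at most
$$\frac{(C\lambda)^m}{m!}\Big(\frac{m^2}{2\rho}\Big)^m\le\Big(\frac{Ce\lambda m}{2\rho}\Big)^m\le e^{-m},$$
if $K$ is large enough. Integrating over $y$ gives, for $\rho\ge K\lambda$,
$$\Pr(o\text{ has a snag at distance}\ge\rho)\le C\lambda^{k+1}e^{-\rho/(2K\lambda)}. \tag{11}$$

Put $\rho_0=C_4\lambda\log D$ and $\rho_1=C_4\lambda\log n$. Choose $C_4$ so large that $\rho_0\ge K\lambda$, and that the bound (11) is at most $1/D$ at $\rho_0$ and at most $n^{-2}$ at $\rho_1$. With high probability, no lattice point of $\Omega$ has a snag at distance $\rho_1$ or more. Call this event $\mathcal A$.

Let $\Omega'$ be the cube of points of $\Omega$ at distance at least $3\rho_1$ from $\partial\Omega$. Our bound on $D$ gives $\rho_1=o(L)$. Let $d(o)$ be the distance from $o$ to the nearest fixed node.

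**Lemma 4.** *Almost surely, for every pattern of LOS links, the following holds. If $o\in\Omega'\cap\mathbb Z^k$ and $K\lambda\le d(o)\le\rho_1+1$, then the fixed node nearest to $o$ is a snag for $o$.*

*Proof.* Let $y_0$ be this node and $\rho=d(o)$. All nodes within distance $m$ of $y_0$ are agents. Almost surely, for every lattice point $o$ and node $y_0$, no two nodes have the same height in the direction $\xi$. By Lemma 1(c), we can therefore take $m$ successive steps, each to a fixed neighbour of strictly smaller height. The last node is fixed, so
$$\rho^2\le|y_m-o|^2\le\rho^2-2\rho\,\xi\cdot(y_0-y_m)+m^2.$$
This is the required bound on the total drop. ∎

### 2) One seed destroys the interior

The *shell* of $o$ is $\{x:\rho_0-2\le|x-o|\le\rho_0\}$. Call $o\in\Omega'\cap\mathbb Z^k$ a *seed* if its shell contains no unshadowed node and it has no snag at a distance in $[\rho_0,\rho_1]$.

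Suppose that $\mathcal A$ holds and that $o$ is a seed. No node of $B(o,\rho_0)$ has a LOS path to an anchor, so none is fixed and $d(o)>\rho_0$. Lemma 4 then gives $d(o)>\rho_1$.

By Lemma 4 and $\mathcal A$, the function $d$ takes no value in $[\rho_1,\rho_1+1]$ on $\Omega'\cap\mathbb Z^k$. It changes by at most 1 between adjacent lattice points. So $d>\rho_1$ on all of $\Omega'\cap\mathbb Z^k$. Every point of $\Omega'$ is within $\sqrt k<\rho_1$ of this set. Hence $\Omega'$ contains no located agent.

### 3) Finding a seed

For Theorem 3(i), fix $o\in\Omega'\cap\mathbb Z^k$ and let $H$ be the set of nodes in its shell. With high probability,
$$\#H\le C\lambda\rho_0^{k-1}\le CD^k(\log D)^{k-1}.$$
By (11), after $H$ is shadowed, $o$ is a seed with probability at least $1-1/D$, which tends to 1.

For Theorem 2(i), nothing is shadowed. If $c$ is small enough, a given shell is empty with probability at least
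$$\exp\big(-CD^k(\log D)^{k-1}\big)\ge n^{-1/2}.$$
Conditioning on this event amounts to deleting the nodes of the shell, which creates no snag. So each $o\in\Omega'\cap\mathbb Z^k$ is a seed with probability at least $(1-1/D)n^{-1/2}\ge n^{-1/2}/2$.

Whether $o$ is a seed depends only on the nodes in $B(o,2\rho_1)$. Here $D=O(\log n)$, so there are $n^{1-o(1)}$ lattice points of $\Omega'$ for which these balls are disjoint. By independence, with high probability one of them is a seed. ∎
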